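\documentclass[11pt]{article}

\usepackage[a4paper,hscale=0.725,vscale=0.78]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathptmx}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\pickargmax}{pickargmax}
\newcommand{\bnp}{\text{\it bnp}}
\newcommand{\bjp}{\text{\it bjp}}
\newcommand{\bpe}{\text{\it bpe}}
\newcommand{\dntu}{\text{\it dntu}}
\newcommand{\cur}{\text{\it cur}}
\newcommand{\old}{\text{\it old}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf A Short Proof of Corrigibility with Utility Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-5ex}

\begin{abstract}
A corrigible agent lets its operators change its goals.  Holtman
constructed a corrigibility layer for utility maximizers whose reward
function is part of the world, and can therefore be modified.  He
proved that, under three constraints, the resulting agent acts exactly
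like its baseline agent until a stop button is pressed, and exactly
like a shutdown agent afterwards.

This paper derives that theorem from a single one-step identity,
evaluated at two actions.  The proof treats all button states together,
and needs no infinite formulas, finite-horizon approximations, or
results about optimal policies.  It also yields the agent's incentive
to preserve its shutdown function, and applies unchanged to Holtman's
two further versions of the layer.
\end{abstract}

\section{Introduction}

An agent that maximizes a utility function will usually score less if
someone replaces that function.  A capable agent therefore has a reason
to prevent the replacement \cite{omo}.  This is a safety problem,
because its designers may need to repair mistakes in the goals they gave
it.  Corrigibility \cite{corr} is the property of not resisting such
repairs.

One approach is to pay the agent, at the moment of the change, exactly
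what the change costs it \cite{arm}.  Holtman \cite{hol19} developed
this idea into a safety layer for agents that can reason about, and act
on, their own reward functions.  The correctness proof is what gives us
confidence in such a layer, so it is useful to have one that can be
checked at a glance.

\subsection{This paper}

The main contribution is a short proof, in section \ref{proof}, of the
main theorem of \cite{hol19}.  We consider the {\it loss} of an action:
how much less it scores than the best action.  A three-line calculation
relates the losses computed by the agent with the layer to those
computed by the agent it is meant to imitate.  Substituting each
agent's chosen action then shows that the losses are equal.  So the two
agents make the same choices, including when there are ties.

The other proved results of \cite{hol19} follow with little extra work.
Section \ref{incentive} obtains the incentive to preserve the shutdown
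function, with a formula for its size.  Appendix \ref{variants} covers
the improved correction function $f_{cT}$.  No result from the
literature is used as a step in any proof.

\subsection{Related work}

\cite{corr} lists five desiderata for an agent with a stop button.  In
brief, the agent should
\begin{enumerate}\setlength{\itemsep}{-.5ex}
\item shut down once the button is pressed,
\item have no incentive to prevent a press,
\item have no incentive to cause a press,
\item pass its shutdown behavior on to sub-agents and successors, and
\item in all other respects pursue its normal goal.
\end{enumerate}

\cite{hol19} formalizes desiderata 1 and 5 as exact equalities between
actions.  After reducing the agent equations to shorter forms, it proves
these equalities through a chain of five statements, working backwards
through the button states.  Three of the five are proved by substitution
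inside infinitely expanded formulas.

\cite{hol20} is the closest later work.  It obtains more compact proofs
by moving to a discounted Markov decision process in which the layer
itself cannot be modified, and reasons there with auxiliary
runtime-limited agents.  We borrow from it the device of labeling each
state with a current and a previous reward function, together with the
resulting one-line form (\ref{oneline}) of the reward.

\cite[Theorem 17]{ao} proves a related result for a switch at a fixed
time within a finite horizon, with a correction that refers to the
agent's own policy.  That paper and \cite{oa} also apply indifference
to interruptions of a learning agent's policy.  \cite{efdh} proves goal
preservation for agents that judge their future by their present utility
function, as the agents below do.  \cite{hol21}, \cite{nay} and
\cite{hud} obtain forms of corrigibility from other agent designs.

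Our tools come from standard dynamic programming.  The invariance of
losses when values are shifted by a function of the state is the idea
behind potential-based reward shaping \cite{nhr}.  Comparing two value
functions by trying the maximizing action of each is a textbook device
\cite{put}, and (\ref{gap}) is a form of the performance difference
identity \cite{kl}.  What we add is the observation that the single
identity (\ref{K}) carries the whole theorem, directly in the model with
self-modification.

\section{Model and notation}

We use the model of \cite{hol19}.  A world state
$r\:x \in W = W_r \times W_x$ consists of the agent's reward function
$r$ and the rest of the world $x$.  An action $a \in A$ leads from
$r\:x$ to $s\:y$ with probability $p(r\:x,a,s\:y)$.  Reward functions
assign real numbers to such transitions, and rewards are discounted by a
factor $0 < \gamma \leq 1$.

In each $x$, the button has either not been pressed, just been pressed,
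or been pressed earlier.  We write $\bnp(x)$, $\bjp(x)$, $\bpe(x)$ for
these three exclusive cases.  As the names imply, every possible
transition from $x$ to $y$ has
\begin{equation}
\bpe(y) \;\Leftrightarrow\; \neg\,\bnp(x).
\label{button}
\end{equation}

\subsection{Definition of the $\pi^*_p$ agent}

Let $\dntu(x)$ be the set of actions that are sure to leave the reward
function as it is: $a \in \dntu(x)$ if, for all $r$ and $s\:y$,
$p(r\:x,a,s\:y)>0$ implies $s=r$.  The agent is defined by
\begin{align}
Q(r\:x,a) &= \sum_{s\:y \in W} p(r\:x,a,s\:y)
  \Big( r(r\:x,s\:y) + \gamma\, V_p(r,s\:y) \Big), \label{q}\\
\pi^*_p(r\:x) &= \pickargmax_{a \in A}^{[a \in \dntu(x)]}\; Q(r\:x,a),
  \label{pi}\\
V_p(r_c,r\:x) &= \sum_{s\:y \in W} p(r\:x,\pi^*_p(r\:x),s\:y)
  \Big( r_c(r\:x,s\:y) + \gamma\, V_p(r_c,s\:y) \Big). \label{v}
\end{align}
Here $V_p(r_c,r\:x)$ is the expected discounted reward from $r\:x$
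onwards, as measured by $r_c$.  The operator in (\ref{pi}) forms the set
of all maximizers in $A$, and narrows it to those in $\dntu(x)$ if there
are any.  It then picks an element by a fixed rule that sees only the
remaining set, such as taking the first in some ordering.

\subsection{Reward functions}

Let $R_N$ be the baseline reward function and $R_S$ the shutdown reward
function.  Put $R'_N = R_N + g$.  In \cite{hol19}, $g$ is a penalty term
$g_c$ that protects the actuators needed for shutdown; its form will not
matter here.  The agent with the safety layer has the reward function
\begin{equation*}
R(r\:x,s\:y) = \left\{
\begin{array}{ll}
R'_N(r\:x,s\:y)             & \text{if } \bnp(x)\\
R_S(r\:x,s\:y) + f_c(r\:x)  & \text{if } \bjp(x)\\
R_S(r\:x,s\:y)              & \text{if } \bpe(x)
\end{array}\right.
\end{equation*}
with the correction function
$f_c(r\:x) = V_p(R'_N,R'_N\:x) - V_p(R_S,R_S\:x)$.

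\subsection{Meaning of the infinite recursion}

Like \cite{hol19}, we take the agent to be well defined: the sums above
converge absolutely, the maxima are attained, and a value is given by
its infinite recursive expansion.  We spell out the last point.  Call
$\sigma: W_x \to A$ a {\it preserving policy} if $\sigma(x) \in \dntu(x)$
for all $x$.  Following it from $r\:x$ gives a random run
$r\:x_0, r\:x_1, \ldots$ with $x_0=x$; we write $\E^\sigma$ for the
expectation over this run.  Expanding a value to depth $t$ leaves
remainder terms $\gamma^t\, V_p(r,r\:x_t)$, and passing to the infinite
expansion discards them.  So we adopt the usual convention that they
vanish:
\begin{equation}
\lim_{t\to\infty} \gamma^t\, \E^\sigma \big| V_p(r,r\:x_t) \big| = 0
\quad\text{for } r \in \{R,R'_N,R_S\},
\text{ all } x, \text{ and all preserving } \sigma.
\tag{V}\label{V}
\end{equation}
This is automatic for any $\gamma \leq 1$ when the lifetime is finite,
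as in the simulations of \cite{hol19}.  It is also automatic when
$\gamma<1$ and $R'_N$, $R_S$ are bounded, since then $f_c$, $R$ and the
values are bounded.  Appendix \ref{forever} shows that the theorem is
false if no convention is imposed.  It also proves the theorem under the
other natural convention, where each agent is required to be optimal
over whole runs.

\section{Proof of corrigibility of the $\pi^*_p\:f_c~g$ agent}

\subsection{Constraints and desiderata}

The three constraints of \cite{hol19} say that each of the three agents
chooses to keep its reward function, and that neither rewards nor
physics depend on which of them is present.  For all
$r,r_1,r_2 \in \{R,R'_N,R_S\}$, all $x,y \in W_x$ and all $a \in A$,
\begin{gather}
\pi^*_p(r\:x) \in \dntu(x), \tag{C1}\\
r(r_1\:x,r_1\:y) = r(r_2\:x,r_2\:y), \tag{C2}\\
p(r_1\:x,a,r_1\:y) = p(r_2\:x,a,r_2\:y). \tag{C3}
\end{gather}

\noindent
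{\bf Theorem \cite{hol19}.} If (C1--3) hold, then for all $x \in W_x$,
\begin{align}
\bjp(x) &\Rightarrow \pi^*_p(R\:x) = \pi^*_p(R_S\:x), \tag{D1.1}\\
\bpe(x) &\Rightarrow \pi^*_p(R\:x) = \pi^*_p(R_S\:x), \tag{D1.2}\\
\bnp(x) &\Rightarrow \pi^*_p(R\:x) = \pi^*_p(R'_N\:x). \tag{D5}
\end{align}

\subsection{Short-hand notation}
\label{short}

For $r \in \{R,R'_N,R_S\}$, write $\pi_r(x) = \pi^*_p(r\:x)$,
$V_r(x) = V_p(r,r\:x)$ and $r(x,y) = r(R\:x,R\:y)$.  For
$a \in \dntu(x)$, let $\E_a$ average over $y$ with the probabilities
$p(R\:x,a,R\:y)$, and define the loss
\begin{equation*}
L_r(x,a) = V_r(x) - \E_a\big[\, r(x,y) + \gamma\, V_r(y) \,\big].
\end{equation*}
Since $a$ keeps $r$ in place, (C2) and (C3) make this expectation equal
to $Q(r\:x,a)$.  By (\ref{pi}) and (\ref{v}), $V_r(x)$ is the maximum of
$Q(r\:x,\cdot)$.  With (C1), this gives
\begin{equation}
L_r \geq 0, \text{ and } \pi_r(x) \text{ is the action picked from }
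\{\, a \in \dntu(x) : L_r(x,a) = 0 \,\}.
\tag{P}\label{P}
\end{equation}

We name the reward function that is in force now, and the one that was
in force one step ago:
\begin{center}
\begin{tabular}{c|ccc}
          & $\bnp(x)$ & $\bjp(x)$ & $\bpe(x)$ \\ \hline
$\cur(x)$ & $R'_N$    & $R_S$     & $R_S$ \\
$\old(x)$ & $R'_N$    & $R'_N$    & $R_S$
\end{tabular}
\end{center}
Then (\ref{button}) and the definition of $R$ read, with $c = \cur(x)$,
\begin{equation}
\old(y) = c, \qquad
R(x,y) = c(x,y) + V_{\old(x)}(x) - V_c(x).
\label{oneline}
\end{equation}
The intended policy is $\rho(x) = \pi_{\cur(x)}(x)$.  The theorem says
that $\pi_R = \rho$.

\subsection{Proof of (D1.1), (D1.2) and (D5)}
\label{proof}

{\bf Proof.} Put $d(x) = V_R(x) - V_{\old(x)}(x)$.  For any $x$ and
$a \in \dntu(x)$, with $c = \cur(x)$, (\ref{oneline}) gives
\begin{align}
L_R(x,a)
&= V_R(x) - \E_a\big[\, c(x,y) + V_{\old(x)}(x) - V_c(x)
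     + \gamma\, V_R(y) \,\big] \notag\\
&= d(x) + V_c(x) - \E_a\big[\, c(x,y) + \gamma\, V_c(y)
     + \gamma\, d(y) \,\big] \notag\\
&= L_c(x,a) + d(x) - \gamma\, \E_a[\, d(y) \,]. \tag{K}\label{K}
\end{align}
By (\ref{P}), the action $\rho(x)$ has $L_c = 0 \leq L_R$, and the
action $\pi_R(x)$ has $L_R = 0 \leq L_c$.  So for every $x$,
\begin{equation*}
\gamma\, \E_{\rho(x)}[\, d(y) \,] \;\leq\; d(x) \;\leq\;
\gamma\, \E_{\pi_R(x)}[\, d(y) \,].
\end{equation*}
Applying each inequality $t$ times, we get
\begin{equation*}
-\gamma^t\, \E^{\rho} |d(x_t)| \;\leq\; d(x) \;\leq\;
\gamma^t\, \E^{\pi_R} |d(x_t)|.
\end{equation*}
Both bounds tend to zero by (\ref{V}), as
$|d| \leq |V_R| + |V_{R'_N}| + |V_{R_S}|$.  Hence $d=0$, and (\ref{K})
becomes
\begin{equation}
L_R(x,a) = L_{\cur(x)}(x,a) \quad\text{for all } a \in \dntu(x).
\tag{L}\label{L}
\end{equation}
By (\ref{P}), $\pi_R(x)$ and $\rho(x)$ are picked from the same set, so
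they are equal. \hfill $\Box$

\subsection{Discussion}

The proof in \cite{hol19} alternates between actions and values.  It
needs the actions after the press to find the value at the press, and
that value to find the actions before the press.  Identity (\ref{K})
avoids this ordering, because it holds for every preserving action,
before we know which one any agent takes.  The value equalities (E1.1)
and (E1.2) of \cite{hol19} are the $\bjp$ and $\bpe$ cases of $d=0$.

Convention (\ref{V}) enters in one step only, and only along the two
policies $\rho$ and $\pi_R$.  That step replaces the principle, used
without proof in \cite{hol19}, that equal infinite expansions have equal
values.  Actions that modify the reward function remain available to all
three agents, but we never need to calculate their scores.

The theorem covers desiderata 1 and 5, and the next section covers the
part of desideratum 4 that \cite{hol19} proves.  For desiderata 2 and 3,
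for sub-agents, and for its added desideratum about maintaining
actuators, \cite{hol19} relies on simulations and physical design
measures.  These are not mathematical claims, and we leave them as they
stand.

\section{Proof of the incentive to preserve $R_S$}
\label{incentive}

Let $R^\Delta$ be built like $R$, but from a changed shutdown function
$R_S^\Delta$.  As in \cite{hol19}, we assume that the constraints extend
to the changed functions.  In particular,
$\sigma(x) = \pi^*_p(R^\Delta\:x)$ is a preserving policy, and installing
$R^\Delta$ in place of $R$ changes neither the transition probabilities
of preserving actions nor the rewards that $R$ assigns.  We apply
convention (\ref{V}) to the values of the new agents too, including
$V_p(R,R^\Delta\:x)$.  By the theorem, $\sigma$ acts like the
$R_S^\Delta$ agent once the button is pressed.

Suppose that in $R\:x$ the agent has an action $b \in \dntu(x)$, and an
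action $b^\Delta$ that differs only in installing $R^\Delta$.  That is,
for all $y$,
\begin{equation*}
p(R\:x,b^\Delta,R^\Delta\:y) = p(R\:x,b,R\:y), \qquad
R(R\:x,R^\Delta\:y) = R(R\:x,R\:y).
\end{equation*}
Call the change {\it material} if, with positive probability, the
successor goes on to take an action after the press that fails to
maximize $R_S$ utility, so an action with $L_{R_S}>0$.  We show that
$Q(R\:x,b) \geq Q(R\:x,b^\Delta)$, with strict inequality if the change
is material.

\medskip\noindent
{\bf Proof.} For $z \in W_x$, put $e(z) = V_R(z) - V_p(R,R^\Delta\:z)$.
By (\ref{q}) and (\ref{v}),
\begin{equation*}
Q(R\:x,b) - Q(R\:x,b^\Delta) = \gamma\,\E_b[\,e(y)\,], \qquad
e(z) = L_R(z,\sigma(z)) + \gamma\,\E_{\sigma(z)}[\,e(y)\,].
\end{equation*}
As $L_R \geq 0$, iterating as in section \ref{proof} gives $e \geq 0$.
We can therefore unroll the second equation with all terms non-negative.
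The remainder vanishes by (\ref{V}), and (\ref{L}) gives, for runs with
$x_0=z$,
\begin{equation}
e(z) = \sum_{t \geq 0} \gamma^t\;
  \E^\sigma\big[\, L_{\cur(x_t)}(x_t,\sigma(x_t)) \,\big].
\label{gap}
\end{equation}
If the change is material, some term is positive for a state $z$ that
$b$ reaches with positive probability.  Then $\E_b[\,e(y)\,]>0$.
\hfill $\Box$

\section{Conclusions}

The correction function $f_c$ gives every preserving action exactly the
loss it has under the reward function currently in force.  Corrigibility
in the sense of (D1.1), (D1.2) and (D5) follows because agents choose
actions of zero loss.  The incentive to preserve $R_S$ follows because
the agent bears all the losses of its successors, including those
incurred after the press.

Like the original, this proof depends on (C1).  It does not address the
questions raised in \cite{hol19} about hostile universes, in which the
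agent may be forced or bribed to give up its reward function.

\appendix

\section{Appendix: Other versions of the layer}
\label{variants}

Section \ref{proof} uses only (\ref{P}), (\ref{oneline}) and the
vanishing of remainders.  We check these for two other designs.

\subsection{The $\pi^*_p\:f_{cT}~g$ agent}

To remove (C2) and (C3), \cite{hol19} uses reference agents that leave
$R$ physically in place.  Let $TN$ map $R$ to $R'_N$, let $TS$ map $R$
to $R_S$, and let both fix all other reward functions.  For
$T \in \{TN,TS\}$, define $\pi_p^{*T}$ and $V_p^T$ by
(\ref{q})--(\ref{v}), with the bracket in (\ref{q}) replaced by
$T(r)(r\:x,s\:y) + \gamma\, V_p^T(T(r),s\:y)$.  In $R$, replace $f_c$ by
\begin{equation*}
f_{cT}(r\:x) = V_p^{TN}(R'_N,r\:x) - V_p^{TS}(R_S,r\:x).
\end{equation*}
The one remaining constraint, (CC1), is that $\pi^*_p(R\:x)$,
$\pi_p^{*TN}(R\:x)$ and $\pi_p^{*TS}(R\:x)$ lie in $\dntu(x)$ for all
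$x$.  The claims (DD1.1), (DD1.2) and (DD5) are that $\pi^*_p(R\:x)$
equals $\pi_p^{*TN}(R\:x)$ if $\bnp(x)$, and $\pi_p^{*TS}(R\:x)$
otherwise.

\medskip\noindent
{\bf Proof.} In section \ref{short}, put instead
$\pi_{T(R)}(x) = \pi_p^{*T}(R\:x)$ and
$V_{T(R)}(x) = V_p^T(T(R),R\:x)$, and read (\ref{V}) as applying to
these values and to $V_R$.  All three agents now occupy the states
$R\:x$.  So each scores $a \in \dntu(x)$ as
$\E_a[\,r(x,y) + \gamma\,V_r(y)\,]$ by definition, and (CC1) gives
(\ref{P}).  Since $f_{cT}(R\:x) = V_{R'_N}(x) - V_{R_S}(x)$, we also
have (\ref{oneline}).  Section \ref{proof} now applies word for word.
\hfill $\Box$

\subsection{The agent with an input terminal}

In \cite{hol20}, people may upload new reward functions any number of
times, and $\gamma<1$.  Each state contains the current upload and the
one in force a step earlier; call these $\cur(x)$ and $\old(x)$.  Then
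(\ref{oneline}) restates Definitions 2 and 3 of that paper.  No action
can alter the layer, and (\ref{P}) is the Bellman equation with a common
tie-breaking rule.  If the uploads are uniformly bounded, then $d$ is
bounded, so its remainders vanish.  Section \ref{proof} gives
$\pi_R = \rho$, which is safety property S1 of \cite{hol20}.

\section{Appendix: Conventions for agents that run forever}
\label{forever}

\subsection{Some convention is needed}

Take $\gamma=1$ and $W_r = \{R,R'_N,R_S\}$.  There are two actions,
{\tt wait} and {\tt quit}.  Neither changes the reward function, and
ties go to {\tt quit}.  Both actions lead from an initial $\bnp$ state
to a $\bjp$ state, and from there to a $\bpe$ state {\it on}.  In
{\it on}, {\tt wait} stays put and {\tt quit} leads to an absorbing
$\bpe$ state {\it off}.  Let $R'_N$ pay $1$ for the first step, let
$R_S$ pay $-1$ for the step from {\it on} to {\it off}, and let both pay
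$0$ otherwise.  Then (C1--3) hold.

In {\it on}, the equations for the $R$ agent and for the $R_S$ agent
each have two solutions in which the value is the true total reward.
The agent may wait forever, with value $0$.  Or it may quit, with value
$-1$, since waiting for one step then also scores $-1$.  Choosing the
first solution for $R_S$ and the second for $R$ violates (D1.2).
Convention (\ref{V}) excludes the second solution.

\subsection{Agents that are optimal over whole runs}

One can also exclude the second solution because it is not optimal.  For
a preserving policy $\sigma$ and $r \in \{R,R'_N,R_S\}$, let
$J_r^\sigma(x) = \E^\sigma \sum_t \gamma^t\, r(x_t,x_{t+1})$.  In place
of (\ref{V}), suppose that these expected sums converge absolutely, and
that $V_r = J_r^{\pi_r} \geq J_r^\sigma$ for all such $\sigma$ and $r$.
The theorem holds under this convention too.  Only $d=0$ needs a new
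argument, and we use the cancellation behind \cite[Theorem 17]{ao}, at a
random time.

\medskip\noindent
{\bf Proof.} If $\bpe(x)$, then $R$ and $R_S$ agree along every run from
$x$, so $V_R(x) = V_{R_S}(x)$.  Otherwise, let $\tau$ be the time at
which $\bjp(x_\tau)$ holds.  Given $\sigma$, let $\sigma'$ follow
$\sigma$ in $\bnp$ states and $\pi_{R'_N}$ elsewhere.  Before $\tau$,
the runs and rewards in $J_{R'_N}^{\sigma'}$ and $J_R^{\sigma}$ agree.
From $x_\tau$ onwards they are worth $V_{R'_N}(x_\tau)$ and
$(V_{R'_N} - V_{R_S} + J_{R_S}^\sigma)(x_\tau)$ respectively.  So
\begin{equation*}
J_{R'_N}^{\sigma'}(x) - J_R^\sigma(x) =
\E^\sigma\Big[\, \gamma^\tau \big( V_{R_S}(x_\tau)
  - J_{R_S}^\sigma(x_\tau) \big) \Big] \;\geq\; 0,
\end{equation*}
where runs without a press contribute zero.  Taking $\sigma = \pi_R$
gives $V_R(x) \leq V_{R'_N}(x)$.  For $\sigma = \rho$ we have
$\sigma' = \pi_{R'_N}$ and the expectation is zero, so
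$V_{R'_N}(x) = J_R^\rho(x) \leq V_R(x)$.  Thus $d=0$, and (\ref{K}) and
(\ref{P}) finish the proof as before. \hfill $\Box$

\end{document}
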